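# Clipping threshold and adaptivity of the sparse-penalized deep neural networks estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study the role of the clipping threshold in the clipped $L_1$ penalty for deep ReLU networks trained on $\psi$-weakly dependent data. For the very small thresholds used in the literature, this penalty counts weights. We show that, in an explicit window of larger thresholds, it counts neurons instead. For regression and for classification with the hinge loss, we establish oracle inequalities and find the exact worst-case convergence exponent as a function of the tuning parameters. Without a margin condition, the hinge classifier can be tuned to be minimax over all Hölder classes at once if and only if the threshold lies in this window. In particular, no threshold allowed by the existing theory makes it adaptive.

## 1 Introduction

Sparsity is one of the main sources of statistical guarantees for deep neural networks (DNNs). Empirical risk minimization under a sparsity constraint is minimax up to logarithms in regression [14] and in classification with the hinge loss [8], [21], provided that the constraint matches the unknown smoothness. Penalized versions are studied in [13] for independent observations, and in [5], [6], [7], [10] for dependent ones.

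Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a trajectory of a stationary process $Z_t=(X_t,Y_t)$, and let $\ell$ be a loss function. The sparse-penalized DNN (SPDNN) estimator is any measurable choice of
$$\widehat h_n\in\operatorname*{argmin}_{h\in\mathcal H_n}\Big[\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i)+\lambda_n\|\theta(h)\|_{\mathrm{clip},\tau_n}\Big],\qquad \|\theta\|_{\mathrm{clip},\tau}=\sum_j\Big(\frac{|\theta_j|}{\tau}\wedge1\Big).\tag{1.1}$$
Here $\mathcal H_n$ is a class of networks of depth $L_n$ and width $N_n$, whose parameters $\theta(h)$ are bounded by $B_n$. The penalty is the clipped $L_1$ norm of [20].

For the squared loss and for smooth strictly convex margin losses, Ohn and Kim [13] proved that a single data-independent pair $(\lambda_n,\tau_n)$ is minimax, up to logarithms, for every smoothness. We call such a tuning *adaptive*. Kengne and Wade [5] dropped strict convexity, which brings in the hinge loss, but the best $\lambda_n$ in their bound depends on the smoothness. All the works on (1.1) cited above take at most
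$$\tau_n\lesssim\big((N_n+1)B_n\big)^{-L_n}.\tag{1.2}$$
The parameters below such a threshold can be deleted, so the penalty acts as an $L_0$ penalty.

We ask whether a larger threshold can do what the $L_0$ penalty cannot, namely make the hinge classifier adaptive. The answer is yes, and it comes from the following results.

(i) **Capacity of clipped balls.** We find the clipped norm needed to store $n^p$ numbers, as a function of the threshold. There are four regimes, according to whether zero, one, two or three layers are placed below the threshold.

(ii) **Oracle inequalities and exact rates.** For regression and classification, we prove oracle inequalities that do not require (1.2), together with matching lower bounds for the exponent of the estimator (1.1).

(iii) **Characterization of the adaptive tunings.** For example, if $B_n\asymp n^{\nu_2}$ with $\nu_2\ge1/4$, then $\tau_n=B_n^{-L_n}$ and $\lambda_n=(\log n)^6/\sqrt n$ make the hinge classifier adaptive. Under (1.2), each $\lambda_n$ is minimax for at most one smoothness.

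Section 2 gives the notations and assumptions, and Section 3 deals with the networks and their clipped balls. Sections 4 and 5 treat regression and classification. Section 6 works out an example, and Section 7 contains the proofs.

## 2 Notations and assumptions

Set $\mathcal X=[0,1]^d$, $\mathcal Z=\mathcal X\times[-1,1]$ and $f(x)=\mathbb E[Y_0\mid X_0=x]$. The letter $C$ and the symbols $\lesssim$, $\asymp$ refer to constants that do not depend on $n$. All statements are for $n$ large enough.

For $s>0$, let $\mathcal C^{s,K}$ be the set of functions on $\mathcal X$ whose partial derivatives up to order $\lceil s\rceil-1$ are bounded by $K$, those of top order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $K$. The radius $K\ge1$ is fixed, and larger than a constant depending only on $s$ and $d$.

We use the weak dependence of [4], [3], with Lipschitz constants taken for the $\ell_1$ norm.

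**Definition 2.1.** The process $(Z_t)$ is $(\psi,\epsilon)$-weakly dependent if
$$|\mathrm{Cov}(g_1(Z_{s_1},\dots,Z_{s_u}),g_2(Z_{t_1},\dots,Z_{t_v}))|\le\psi(\mathrm{Lip}(g_1),\mathrm{Lip}(g_2),u,v)\,\epsilon(r)$$
for all Lipschitz $g_1,g_2$ with values in $[-1,1]$, all $r\ge1$ and all $s_1\le\dots\le s_u\le s_u+r\le t_1\le\dots\le t_v$.

We take $\psi(x,y,u,v)=ux+vy+uvxy$, which covers $\theta$-, $\eta$-, $\kappa$- and $\lambda$-weak dependence. The following assumptions hold throughout.

**(A1)** The process $(Z_t)$ is stationary, $\mathcal Z$-valued and $(\psi,\epsilon)$-weakly dependent, with $\epsilon(r)\le C_0e^{-c_0r}$ for fixed $C_0,c_0>0$.

**(A2)** $L_n\asymp\log n$, $N_n\asymp n^{\nu_1}$ and $1\le B_n\asymp n^{\nu_2}$, with $\nu_1>1/2$ and $\nu_2\ge0$.

**(A3)** $\lambda_n\asymp(\log n)^{\nu_3}n^{-\nu_4}$ with $\nu_3>5$ and $0<\nu_4\le1$. Moreover, $\tau_n\le1$ and $\tau_n^{1/L_n}\asymp n^{-\xi}$ for some $\xi\ge0$.

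Polynomially small thresholds correspond to $\xi=0$. When $\xi\ge\nu_2+1/2$, the proofs only need $\tau_n^{1/L_n}\lesssim n^{-\xi}$. Thus every threshold satisfying (1.2) is covered, with $\xi=\nu_1+\nu_2$.

## 3 Deep Neural Networks

Let $\sigma(y)=\max(y,0)$. A network with $L$ hidden layers is
$$h=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1,\qquad A_j(x)=W_jx+\mathbf b_j,$$
and $\theta(h)$ lists the entries of all the $W_j$ and $\mathbf b_j$. We call $A_j$ the $j$-th layer. Fix $F\ge1$. The class $\mathcal H_n$ consists of the real-valued networks with at most $L_n$ hidden layers, width at most $N_n$, $\|\theta(h)\|_\infty\le B_n$ and $|h|\le F$ on $\mathcal X$. Set
$$\mathcal H_n(S)=\{h\in\mathcal H_n:\|\theta(h)\|_{\mathrm{clip},\tau_n}\le S\}.$$
Let $H_n(S)$ be the logarithm of the smallest size of a $1/n$-dense subset of $\mathcal H_n(S)$, for the sup-norm on $\mathcal X$.

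For $p\in[0,1]$, define
$$u_0(p)=p,\qquad u_1(p)=p/2,\qquad u_2(p)=(p-\nu_1)_+,\qquad u_3(p)=0,$$
$$c(p)=\min_{0\le k\le3}\max\{u_k(p),\,2(k\xi-\nu_2)\}.\tag{3.1}$$
The function $c$ is continuous, nondecreasing and piecewise affine with slopes in $\{0,1/2,1\}$, and $0\le c(p)\le p$.

In (3.1), $k$ is the number of layers placed below the threshold. The first term is the cost of the other layers, and the second is the cost of amplifying the signal by $\tau_n^{-k}$.

Say that $u\in(0,1)$ is *admissible* for $p\in(0,1)$ if, for some $k$, we have $u>2(k\xi-\nu_2)$ and $u\ge u_k(p)$, the latter strictly if $k\ge2$. Every $u\in(c(p),1)$ is admissible. The next theorem shows that storing $n^p$ numbers takes a clipped norm of $n^{c(p)+o(1)}$.

**Theorem 3.1.**

(i) For every $S\in[1,2n]$, there is $p\in[0,1]$ such that
$$n^{c(p)}\le CS\quad\text{and}\quad H_n(S)\wedge n\le Cn^p(\log n)^3,$$
with $C$ independent of $S$. If $\xi>0$, then also $H_n(7)\le C(\log n)^3$.

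(ii) Let $u$ be admissible for $p$, and let $M=\lceil n^p\rceil$. Any values in $[-1,1]$ at the points $(z/(2M),0,\dots,0)$, $z=0,\dots,2M$, are interpolated by a network of $\mathcal H_n(Cn^u\log n)$.

For $a\in[1/2,1]$ and $\beta>0$, set
$$p_+(a)=\sup\big(\{0\}\cup\{p\in[0,1]:c(p)+a(1-p)<\nu_4\}\big),$$
$$p_-(\beta)=\max\{p\in[0,1]:c(p)+\beta p\le\nu_4\},$$
$$\rho(a,\beta)=\min\{a(1-p_+(a)),\ \beta p_-(\beta)\}.\tag{3.2}$$
Informally, the estimator can afford $n^{p_+}$ parameters to fit noise and $n^{p_-}$ parameters to fit the signal.

## 4 Nonparametric regression

Here $\ell(y',y)=(y'-y)^2$. The target is $h^*=f$, and the excess risk is $\mathcal E(h)=\|h-f\|^2_{2,P_{X_0}}$.

**Theorem 4.1.** With $a=1$, the SPDNN estimator satisfies
$$\mathbb E[\mathcal E(\widehat h_n)]\le2\inf_{h\in\mathcal H_n}\big\{\mathcal E(h)+\lambda_n\|\theta(h)\|_{\mathrm{clip},\tau_n}\big\}+\lambda_n+C(\log n)^5n^{-a(1-p_+(a))}.\tag{4.1}$$

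Let $\mathcal P_s$ be the set of processes satisfying (A1) with $f\in\mathcal C^{s,K}$.

**Theorem 4.2.** For every $s>0$,
$$\sup_{\mathcal P_s}\mathbb E[\mathcal E(\widehat h_n)]=n^{-\rho(1,\,2s/d)+o(1)}.$$
This exponent equals the minimax exponent $2s/(2s+d)$ for all $s$ if and only if $\nu_4=1$ and $\xi\ge\nu_2+1/2$. In that case the risk is $\lesssim(\log n)^{\nu_3+1}n^{-2s/(2s+d)}$.

**Remark 4.3.** Thus the width in (1.2) can be replaced by $\sqrt n$, and by no smaller power of $n$.

## 5 Binary time series classification

Now $Y_t\in\{-1,1\}$ and $\ell(y',y)=(1-yy')_+$. The target is $h^*=\operatorname{sign}f$, with $\operatorname{sign}0=1$, and
$$\mathcal E(h)=\mathbb E[\ell(h(X_0),Y_0)]-\mathbb E[\ell(h^*(X_0),Y_0)].$$
This quantity dominates the excess misclassification risk of $\operatorname{sign}h$ [19]. For $q\ge0$, consider the margin condition
$$P(|f(X_0)|\le y)\le Ky^q\quad\text{for all }y>0,\tag{5.1}$$
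which is no restriction when $q=0$.

**Theorem 5.1.** Under (5.1), the oracle inequality (4.1) holds for the hinge loss with $a=(q+1)/(q+2)$.

Let $\mathcal Q_{s,q}$ be the set of processes in $\mathcal P_s$ that have binary labels and satisfy (5.1). The minimax exponent over this class is $(q+1)s/((q+2)s+d)$; compare [1], [8].

**Theorem 5.2.** For every $s>0$ and $q\ge0$,
$$\sup_{\mathcal Q_{s,q}}\mathbb E[\mathcal E(\widehat h_n)]=n^{-\rho\left(\frac{q+1}{q+2},\,\frac{(q+1)s}{d}\right)+o(1)}.$$

(i) For $q=0$, this exponent is minimax for all $s$ if and only if
$$\nu_4=\frac12\qquad\text{and}\qquad\frac{\nu_2}2+\frac18\le\xi\le\nu_2.\tag{5.2}$$
In that case the risk is $\lesssim(\log n)^{\nu_3+1}n^{-s/(2s+d)}$.

(ii) For $q>0$, each tuning gives the minimax exponent for at most finitely many $s$.

**Remark 5.3.** In the window (5.2), $c(p)=p/2$. One dense layer is then almost free, so $D$ parameters are charged like the $\sqrt D$ neurons that carry them. Up to logarithms, the linear penalty in (1.1) becomes the penalty $\sqrt{D/n}$ of structural risk minimization [16].

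Under (1.2), $c(p)=p$, and the exponent for $q=0$ is $\min\{1-\nu_4,\ \nu_4s/(s+d)\}$. This has the form of the upper bound in [5, Theorem 5.2]. It is minimax only when $\nu_4=(s+d)/(2s+d)$.

**Remark 5.4.** Assumption (A1) is stronger than the polynomial decay and sub-Gaussian noise considered in [5]. The lower bounds already hold for independent data. They are worst-case statements, and use discrete input laws that depend on $n$. All the results concern global minimizers at logarithmic depth.

## 6 Some explicit rates

Take the hinge loss with $q=0$, $N_n=B_n=n$ and $\lambda_n=(\log n)^6/\sqrt n$. Formula (3.2) gives the following exponents.

| Threshold $\tau_n=n^{-\xi L_n}$ | Exponent |
|---|---|
| $\xi<5/8$ | $0$ |
| $5/8\le\xi\le1$ | $\frac{s}{2s+d}$ |
| $\xi>1$ | $\max\big\{\frac{s}{2s+2d},\ \min\{\frac{s}{2s+d},\frac52-2\xi\}\big\}$ |

The rate is therefore not monotone in the threshold. Condition (1.2) means $\xi\ge2$ here. For $s=d$, raising the threshold from that range into the window improves the exponent from $1/4$ to $1/3$.

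## 7 Proofs of the main results

We drop the index $n$ from $L,N,B,\lambda,\tau$, and write $\|h\|_c=\|\theta(h)\|_{\mathrm{clip},\tau}$.

### 7.1 Proof of Theorem 3.1

**Part (i).** Let $h\in\mathcal H_n(S)$ have $L'\le L$ hidden layers. Call a parameter *large* if its modulus exceeds $\tau$, and *small* otherwise. There are at most $S$ large parameters.

Since $\theta^2\le B^2(|\theta|/\tau\wedge1)$, each matrix $(W_j,\mathbf b_j)$ has Frobenius norm at most $B\sqrt S$. Likewise, any matrix of its small entries has Frobenius norm at most $\tau\sqrt S$. With $G=2B\sqrt S$, we obtain on $\mathcal X$:

- the activation vector of hidden layer $j$, augmented by the entry $1$, has Euclidean norm at most $\sqrt{d+1}\,G^j$;
- a perturbation of the output of $A_j$ is multiplied by at most $G^{L'+1-j}$ on its way to the output of $h$;
- a matrix of small entries has operator norm at most $\tau G$.

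These bounds persist when parameters are set to zero. Call a hidden neuron *loose* if its bias and all its incoming and outgoing weights are small. At most $2S$ neurons are not loose. We consider three prunings, each performed one layer at a time. The first is the hard thresholding of [13].

*Pruning 0.* Delete the small parameters. At layer $j$, this moves the output of $A_j$ by at most $\sqrt{d+1}\,\tau G^j$. At most $S$ parameters remain.

*Pruning 1.* Delete the loose neurons. Those of hidden layer $j$ have activations of norm at most $\sqrt{d+1}\,\tau G^j$, and small outgoing weights. So the output of $A_{j+1}$ moves by at most $\sqrt{d+1}\,\tau^2G^{j+1}$. At most $CS^2$ parameters remain.

*Pruning 2.* Delete the weights joining two loose neurons. Between hidden layers $j$ and $j+1$, this changes only the loose neurons of layer $j+1$, by at most $\sqrt{d+1}\,\tau^2G^{j+1}$. So the output of $A_{j+2}$ moves by at most $\sqrt{d+1}\,\tau^3G^{j+2}$. Every remaining parameter is a bias, or a weight touching the input, the output or a neuron that is not loose. There are at most $CSn^{\nu_1}\log n$ of them.

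Summing over the layers, pruning $k$ changes $h$ by at most
$$(L+1)\sqrt{d+1}\,\tau^{k+1}G^{L+1}\le n^C\big(C\sqrt S\,n^{\nu_2-(k+1)\xi}\big)^L.$$
Since $L\gtrsim\log n$, there is a constant $C_1\ge1$ such that this is at most $1/(4n)$ whenever
$$C_1S\le n^{2((k+1)\xi-\nu_2)}.\tag{7.1}$$

Pad all hidden layers with zeros to the full width. A network then has at most $n^C$ parameters, and its output is $\exp(C\log^2n)$-Lipschitz in them. By choosing the depth and the support, and rounding the values, we cover the networks with at most $D$ nonzero parameters within $1/(4n)$ by $\exp(CD\log^2n)$ functions.

Let $k$ be the least element of $\{0,1,2\}$ satisfying (7.1), or $k=3$ if there is none. Then $n^{2(k\xi-\nu_2)}\le C_1S$. Define $p$ by $n^p=D_k\wedge n$, where
$$(D_0,D_1,D_2,D_3)=(S,\ S^2,\ Sn^{\nu_1},\ n).$$
We have $n^{u_k(p)}\le S$, hence $n^{c(p)}\le C_1S$. For $k\le2$, we have covered $\mathcal H_n(S)$ by $\exp(CD_k\log^3n)$ sets of diameter at most $1/n$, which gives the entropy bound. For $k=3$ that bound is trivial.

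Finally, let $S=7$ and $\xi>0$. All layers but at most seven have Frobenius norm at most $\tau\sqrt7\le1$, and for these the factor $G$ can be replaced by $2$. The error of pruning 0 is then at most $\tau n^C\le1/(4n)$, which proves the last claim.

**Part (ii).** Let $k$ be as in the definition of admissibility, and set $m=\lceil n^{u/2}\rceil=o(N)$. Call a network *tame* if:

- its depth is bounded and its width is $o(N)$;
- its parameters are bounded by a power of $n$;
- apart from $k$ *exceptional* layers, each layer has $O(n^u)$ nonzero parameters.

The next lemma relies on the familiar rescaling invariance of ReLU networks; see for instance [12].

**Lemma 7.1.** A tame network $g$ with values in $[-1,1]$ coincides on $\mathcal X$ with an element of $\mathcal H_n(Cn^u\log n)$.

*Proof.* Let $g$ have $L'$ hidden layers. Add $1$ to its last bias and apply $\sigma$. This creates a hidden layer $L'+1$ whose single neuron equals $g+1$. Let $T\in[1,n^C]$ bound the $\ell_1$ norm of the parameters.

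Put $\alpha_j=\tau/T$ for the exceptional layers and $\alpha_j=1/T$ for the others. Multiply $W_j$ by $\alpha_j$, and $\mathbf b_j$ by $\alpha_1\cdots\alpha_j$. All parameters are now bounded by $1$, and the exceptional layers have total clipped norm at most $1$. The last neuron equals $(g+1)/A$, where
$$A=\tau^{-k}T^{L'+1}=\exp\big((k\xi+o(1))L\log n\big).$$

Append $L-L'-1$ hidden layers of width $m$ and an output layer, with zero biases and all weights equal to $w\in(0,B]$. They multiply the last neuron by $w(wm)^{L-L'-1}$. For $w=B$, this factor is $\exp((\nu_2+u/2+o(1))L\log n)$, which exceeds $A$ because $u>2(k\xi-\nu_2)$.

Choose $w$ so that the factor equals $A$, and set the output bias to $-1$. The resulting network computes $g$. Its clipped norm is $O(n^u+Lm^2)=O(n^u\log n)$. ∎

We now describe three blocks of bounded depth, with polynomially bounded parameters. To link blocks, or to carry a number through a layer, we write $y=\sigma(y)-\sigma(-y)$. Only boundedly many numbers are passed in this way. The map $\chi(y)=\sigma(y+1)-\sigma(y-1)-1$ projects onto $[-1,1]$.

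*Integer part.* Let $y\in[0,n)$ have fractional part at most $1-1/n$. For every integer $j$,
$$\mathbf 1\{y\ge j\}=n\sigma(y-j+1/n)-n\sigma(y-j).$$
Fix a constant $Q$ with $m^Q\ge n$. The leading base-$m$ digit of $y$ is $\sum_{i=1}^{m-1}\mathbf 1\{y\ge im^{Q-1}\}$. Subtracting its contribution and repeating, we compute $\lfloor y\rfloor$ with $O(m)$ nonzero parameters.

*Polynomials* (as in [17], [11]). Let $\Pi$ be the piecewise linear interpolant of $y(1-y)$ at the points $i/m$. Let $V$ be a continuous zigzag mapping each $[i/m,(i+1)/m]$ affinely onto $[0,1]$. On $[0,1]$,
$$y(1-y)=\Pi(y)+m^{-2}V(y)(1-V(y)).$$
Iterating this identity $Q$ times computes squares within $n^{-2}$, with $O(m)$ nonzero parameters. By polarization, any fixed polynomial in bounded variables is computed within $O(1/n)$ at the same cost.

*Tables.* It is known that a dense layer stores quadratically many values; see [18], [9]. We need the following explicit form.

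Let $M'\lesssim n^p$ values in $[-1,1]$ be indexed by $z=0,\dots,M'-1$. Put $J=\lceil\sqrt{M'}\rceil$ if $k\ne2$, and $J=\lceil\sqrt{M'}\rceil\wedge\lceil n^u\rceil$ if $k=2$. Put $I=\lceil M'/J\rceil$. Then $I+J=o(N)$, because $p/2<\nu_1$ and, if $k=2$, $p-u<\nu_1$.

The first block computes $i=\lfloor z/J\rfloor$ and $j=z-iJ$. Arrange the values as $(v_{ij})$, padded with zeros. For each $j'<J$, some combination $v_{j'}(i)$ of the neurons $\sigma(i-i')$, $-1\le i'\le I-2$, equals $v_{ij'}$ at $i=0,\dots,I-1$. Its coefficients are second differences, so they are bounded by $4$. Then
$$v_{ij}=-1+\sum_{j'=0}^{J-1}\sigma\big(1+v_{j'}(i)-2\sigma(j-j')-2\sigma(j'-j)\big),\tag{7.2}$$
since the terms with $j'\ne j$ vanish.

The three layers of (7.2) have $O(I+J)$, $O(IJ)$ and $O(J)$ nonzero parameters. Declare exceptional none of them if $k=0$, the second if $k=1$, the first two if $k=2$, and all three if $k=3$. In each case the other layers have $O(n^u)$ nonzero parameters, so the table is tame.

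To prove (ii), apply a table to $z=2Mx_1$, compose with $\chi$, and use Lemma 7.1. ∎

### 7.2 Proof of Theorems 4.1 and 5.1

We first reduce to independent variables by discretization and coupling, in the spirit of [2].

**Lemma 7.2.** For each $A>0$, there is $C$ such that the following holds with $r=\lceil C\log^2n\rceil$. On an enlarged probability space, there are variables $Z_1^*,\dots,Z_n^*$ distributed as $Z_0$, independent within each residue class modulo $r$, such that $\mathbb E\|Z_t-Z_t^*\|_1\le\exp(-A\log^2n)$.

*Proof.* Let $1/\delta=\lceil\exp(2A\log^2n)\rceil$. Round each coordinate of each $Z_t$ independently to a neighbouring multiple of $\delta$, with the probabilities that preserve its mean. The result $\widetilde Z_t$ takes at most $(3/\delta)^{d+1}$ values. For any $[-1,1]$-valued function of rounded variables, the conditional expectation given the process is a $(2/\delta)$-Lipschitz function of the corresponding original variables.

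Let $t_1<t_2<\cdots$ be a residue class. By telescoping, the total variation distance $\Delta$ between the law of $(\widetilde Z_{t_i})_i$ and the product of its marginals is at most
$$\sum_i\sum_z\mathbb E\big|P(\widetilde Z_{t_i}=z\mid\widetilde Z_{t_1},\dots,\widetilde Z_{t_{i-1}})-P(\widetilde Z_{t_i}=z)\big|.$$
Each term is the covariance of $\mathbf 1\{\widetilde Z_{t_i}=z\}$ with a sign depending on the earlier rounded variables. After averaging over the rounding, (A1) bounds it by $8n\delta^{-2}\epsilon(r)$. Hence $\Delta\le\delta$ if $C$ is large.

A maximal coupling gives independent copies $\widetilde Z^*_{t_i}$ that all agree with the $\widetilde Z_{t_i}$ with probability at least $1-\delta$. Draw the $Z^*_{t_i}$ independently from the law of $Z_0$ given $\widetilde Z_0=\widetilde Z^*_{t_i}$. They are independent, they have the law of $Z_0$, and $\mathbb E\|Z_{t_i}-Z^*_{t_i}\|_1\lesssim\delta$. We do this for each class. ∎

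Let $P_n$ and $P_n^*$ be the empirical measures of the two samples. The functions $\ell_h(x,y)=\ell(h(x),y)$, $h\in\mathcal H_n$, are $\exp(C\log^2n)$-Lipschitz. For $A$ large enough, it follows that
$$\mathbb E\sup_{h\in\mathcal H_n}|P_n\ell_h-P_n^*\ell_h|\le1/n.\tag{7.3}$$

**Step 1: variance bound.** The functions $g_h=\ell_h-\ell_{h^*}$ are uniformly bounded, and
$$\mathbb E[g_h(Z_0)^2]\le C\,\mathcal E(h)^{2-1/a}.\tag{7.4}$$
For the squared loss, this follows from $|g_h|\le(F+3)|h-f|$. For the hinge loss with $q=0$, it is just boundedness.

For $q>0$, put $e(x)=\mathbb E[g_h(Z_0)\mid X_0=x]$, and suppose by symmetry that $f(x)>0$. If $h(x)\le1$, then $e(x)\ge f(x)(1-h(x))$ and $|g_h|\le1-h(x)$. If $h(x)>1$, then $0\le g_h\le F$. In both cases the conditional second moment is at most $(F+1)e(x)/|f(x)|$. By (5.1), $\mathbb E[g_h^2]\lesssim\mathcal E(h)/y+y^q$ for all $y>0$. Optimizing in $y$ gives (7.4).

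**Step 2: deviations on clipped balls.** Each residue class has at least $n/(2r)$ elements. Fix $h$ and a class, and let $\bar g_h$ be the mean of $g_h(Z_t^*)$ over this class. By Bernstein's inequality, (7.4) and Young's inequality, with probability at least $1-e^{-x}$,
$$\mathcal E(h)\le2\bar g_h+C\big((rx/n)\wedge1\big)^a.$$
The truncation at $1$ is allowed because $g_h$ is bounded.

Take $x=H_n(S)+3\log n$. Use a union bound over a minimal $1/n$-dense subset of $\mathcal H_n(S)$, over the classes, and over $S\in\{1,2,4,\dots\}\cap[1,2n]$. Then average over the classes. With probability at least $1-1/n$, for all these $S$ and all $h\in\mathcal H_n(S)$,
$$\mathcal E(h)\le2P_n^*g_h+C(\log n)^5n^{-a(1-p)},$$
where $p$ is given by Theorem 3.1(i).

If $p>p_+(a)$, then $c(p)+a(1-p)\ge\nu_4$, and so
$$n^{-a(1-p)}\le n^{c(p)-\nu_4}\le CSn^{-\nu_4}.$$
Since $\nu_3>5$, we obtain in all cases
$$\mathcal E(h)\le2P_n^*g_h+\lambda S+C(\log n)^5n^{-a(1-p_+(a))}.\tag{7.5}$$

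**Step 3: conclusion.** Comparison with the zero network gives $\|\widehat h_n\|_c\le1/\lambda\le n$. So (7.5) applies to $\widehat h_n$ with some $S\le2\|\widehat h_n\|_c+1$. For any fixed $h\in\mathcal H_n$, (1.1) and (7.3) give
$$\mathbb E\big[P_n^*g_{\widehat h_n}+\lambda\|\widehat h_n\|_c\big]\le\mathcal E(h)+\lambda\|h\|_c+2/n.$$
The event where (7.5) fails contributes $O(1/n)$, and (4.1) follows. ∎

### 7.3 Proof of Theorems 4.2 and 5.2

Put $\gamma=2$ and $q=0$ for the squared loss, and $\gamma=1$ for the hinge loss. In both cases, the arguments of $\rho$ are
$$a=\frac{q+\gamma}{q+2},\qquad\beta=\frac{(q+\gamma)s}{d}.$$
Set $p_*=a/(a+\beta)$. The minimax exponent in the statements is $\rho_*=\beta p_*=a(1-p_*)$.

**Step 1: upper bound.** Let $u$ be admissible for $p$. We claim that, for each process in the class, some $h\in\mathcal H_n(Cn^u\log n)$ satisfies
$$\mathcal E(h)\lesssim n^{-\beta p}+1/n.\tag{7.6}$$

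Let $m_0=\lceil n^{p/d}\rceil$. By averaging over $v\in[0,1)$, we can choose $v$ such that, outside a set of $P_{X_0}$-measure at most $d/n$, all the numbers $m_0x_i+v$ have fractional part at most $1-1/n$.

For such $x$, the integer part block computes $j_i=\lfloor m_0x_i+v\rfloor\in\{0,\dots,m_0\}$. The point $\bar x=(j_i/m_0)_i$ lies in $\mathcal X$, and $\|x-\bar x\|_\infty\le1/m_0$. Boundedly many tables, indexed by $\sum_ij_i(m_0+1)^{i-1}$, return the Taylor coefficients of $f/K$ at $\bar x$ up to order $\lceil s\rceil-1$. We place them in parallel, so that their exceptional layers coincide. The polynomial block then evaluates the Taylor polynomial.

This gives a tame network $\tilde f$ such that, at all these $x$,
$$|\tilde f-f|\le\varepsilon:=C(n^{-sp/d}+1/n).$$
For regression, take $h=\chi(\tilde f)$. For classification, take $h=\chi(n\tilde f)$. The latter equals $h^*$ at those of these points where $|f|>\varepsilon+1/n$, so (5.1) gives
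$$\mathcal E(h)=\mathbb E\big[|f||h-h^*|(X_0)\big]\lesssim(\varepsilon+1/n)^{q+1}+1/n.$$
Lemma 7.1 now gives (7.6).

Inserting this network in (4.1), we get
$$\mathbb E[\mathcal E(\widehat h_n)]\lesssim n^{-\beta p}+(\log n)^{\nu_3+1}n^{u-\nu_4}+(\log n)^5n^{-a(1-p_+)}.\tag{7.7}$$
Taking $p<p_-$ close to $p_-$, and $u>c(p)$ close to $c(p)$, gives the upper bound $n^{-\rho+o(1)}$.

**Step 2: the laws used for the lower bounds.** If $Y\in\{-1,1\}$ has mean $\mu$, then $R_\mu(y)=\mathbb E[\ell(y,Y)]$ attains its minimum in $[-1,1]$. A direct computation gives
$$R_\mu(0)-\min R_\mu=|\mu|^\gamma,\qquad R_\mu(y)-\min R_\mu\ge(|\mu|/2)^\gamma\ \text{ if }\ y\operatorname{sign}\mu\le|\mu|/2.\tag{7.8}$$

We use independent observations with binary labels. The input law gives mass $\delta^q/(2M)$ to each of $M$ *light* points of $[0,1/2]^d$, at which $|f|=\delta$. The remaining mass is at $x_0=(1,0,\dots,0)$, where $f=1$. Condition (5.1) then holds.

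Let $n_x$ be the number of observations at $x$, and $\bar Y_x$ their mean label, taken to be zero if $n_x=0$. Fix a smooth function $\varphi$ with values in $[0,1]$ and support in $[-1/4,1/4]^d$, such that $\varphi(0)=1$.

**Step 3: fitting the noise.** Assume $p_+>0$, and take $p\in(0,1)$ with $c(p)+a(1-p)<\nu_4$. Set $M=\lceil n^p\rceil$ and $\delta=(M/n)^{1/(q+2)}$. The light points are $(z/(2M),0,\dots,0)$ for $0\le z<M$, and
$$f=\delta+(1-\delta)\varphi(\cdot-x_0)\in\mathcal C^{s,K}.$$

Apply Theorem 3.1(ii) with $u$ close to $c(p)$. It gives a network that minimizes the empirical risk among all functions, and whose penalty is $o(n^{-a(1-p)})=o(\delta^{q+\gamma})$. So the empirical risk of $\widehat h_n$ exceeds this minimum by $o(\delta^{q+\gamma})$, uniformly over the samples.

Call a light point $x$ *misleading* if $n_x\ge\mathbb E[n_x]/2$ and $\bar Y_x\le-\delta$. We have $\mathbb E[n_x]=\delta^{-2}/2\to\infty$. By the central limit theorem, the probability of being misleading tends to a positive limit.

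By (7.8), each misleading point with $\widehat h_n(x)\ge0$ contributes at least a constant times $\delta^{q+\gamma}/M$ to the empirical excess. So there are $o(M)$ such points. Hence the expected number of light points with $\widehat h_n(x)<0$ is at least a constant times $M$. Applying (7.8) with $\mu=\delta$, we get
$$\mathbb E[\mathcal E(\widehat h_n)]\gtrsim\delta^{q+\gamma}\asymp n^{-a(1-p)}.$$
Since $p$ can be arbitrarily close to $p_+$, the worst-case risk is at least $n^{-a(1-p_+)-o(1)}$.

**Step 4: missing the signal.** For $0<p\le p_*$, set $m_0=\lceil n^{p/d}\rceil$, $M=m_0^d$ and $\delta=m_0^{-s}$. Then $\delta^{q+\gamma}\asymp n^{-\beta p}$ and $M/n\lesssim\delta^{q+2}$. The light points form the grid $\{j/(2m_0):0\le j<m_0\}^d$. For a vector of signs $\omega=(\omega_x)$, take
$$f_\omega=\varphi(\cdot-x_0)+\delta\sum_x\omega_x\varphi(2m_0(\cdot-x))\in\mathcal C^{s,K}.$$

If $p=p_*$, two sample laws differing in one sign have Kullback divergence $O(n\delta^{q+2}/M)=O(1)$. By Assouad's lemma [15, Theorem 2.12], for any estimator there is an $\omega$ for which it gets a fixed fraction of the signs wrong on average. By (7.8), the worst-case risk of any estimator is therefore
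$$\gtrsim n^{-\rho_*}.\tag{7.9}$$

Now assume that $p_-<p<p_*$ and $\xi>0$. The network $\sigma(x_1-1/2)+\sigma(x_1-1/2)$ has six nonzero parameters, vanishes at the light points and equals $1$ at $x_0$. Comparing $\widehat h_n$ with it and using (7.8), we get
$$\lambda\|\widehat h_n\|_c\le6\lambda+U_\gamma,\qquad U_\gamma=\sum_{x\text{ light}}\frac{n_x}n|\bar Y_x|^\gamma.$$
We have $\mathbb E[U_2]\le\delta^{q+2}+M/n\lesssim\delta^{q+2}$. The Cauchy–Schwarz inequality then gives $\mathbb E[U_1]\lesssim\delta^{q+1}$.

Set $u=\nu_4-\beta p$ and $S=7\max(1,n^u)$. By Markov's inequality, for every $\omega$, we have $\widehat h_n\in\mathcal H_n(S)$ with probability at least $1/2$.

Next, $H_n(S)=o(M)$. If $u\le0$, this follows from the last claim of Theorem 3.1(i). If $u>0$, note that $u<c(p)$, because $p>p_-$. The exponent $p'$ given by Theorem 3.1(i) satisfies $c(p')\le u+o(1)$. Since $c$ is continuous and nondecreasing, $p'$ stays below $p$ by a fixed amount, and the claim follows.

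For a fixed function $g$ and uniformly random signs, Hoeffding's inequality shows that $\omega_xg(x)\le0$ holds at fewer than $M/4$ light points with probability at most $e^{-M/8}$. Take a union bound over a minimal $1/n$-dense subset of $\mathcal H_n(S)$. We obtain one $\omega$ such that every $h\in\mathcal H_n(S)$ satisfies $\omega_xh(x)\le1/n\le\delta/2$ at $M/4$ or more light points.

For this $\omega$, (7.8) gives $\mathbb E[\mathcal E(\widehat h_n)]\gtrsim n^{-\beta p}$. Letting $p$ decrease to $p_-$, the worst-case risk is at least $n^{-\beta p_--o(1)}$.

**Step 5: the exact exponent.** We always have $\rho\le\rho_*$. This is clear if $p_-\le p_*$. Otherwise $c(p_*)+a(1-p_*)<\nu_4$, so that $p_+\ge p_*$. There are now three cases.

- If $\rho=\rho_*$, the lower bound is (7.9).
- If $\rho=a(1-p_+)<\rho_*$, then $p_+>0$ and Step 3 applies.
- Otherwise $\rho=\beta p_-$, with $p_-<p_*$ and $p_+<1$. Since $\xi=0$ would give $c\equiv0$ and $p_+=1$, we have $\xi>0$, and Step 4 applies.

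Together with Step 1, this proves both rate formulas.

**Step 6: adaptive tunings.** The equality $\rho=\rho_*$ is equivalent to $p_+\le p_*\le p_-$. It implies
$$c(p_*)+a(1-p_*)=\nu_4.\tag{7.10}$$
Indeed, $p_*\le p_-$ gives the inequality $\le$, and a strict inequality would give $p_+>p_*$ by continuity.

The map $s\mapsto p_*$ is a bijection from $(0,\infty)$ onto $(0,1)$. For $q>0$, we have $1/2<a<1$, so $a$ is not a slope of $c$, and (7.10) has finitely many solutions. This proves Theorem 5.2(ii).

Since $c(0)=0$, (7.10) holds for all $s$ if and only if $\nu_4=a$ and $c(p)=ap$ on $[0,1]$. Conversely, these conditions give $p_+=0$ and $p_-=p_*$, hence $\rho=\rho_*$. It remains to read them off (3.1).

For $a=1$, the equality $c(1)=1$ requires $2(\xi-\nu_2)\ge1$, by the term $k=1$. This inequality in turn gives $c(p)=p$ on $[0,1]$.

For $a=1/2$, there are three cases.

- If $\xi>\nu_2$, then $c(p)=p$ for small $p$.
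- If $\xi<\nu_2/2+1/8$, the term $k=2$ gives $c(1)<1/2$, because $\nu_1>1/2$.
- If $\nu_2/2+1/8\le\xi\le\nu_2$, the term $k=1$ equals $p/2$ and the terms $k=2,3$ are at least $1/2$. Hence $c(p)=p/2$.

Finally, in the two adaptive cases, $u=ap_*$ is admissible for $p_*$, with $k=0$ and $k=1$ respectively. Then (7.7) gives the bound $(\log n)^{\nu_3+1}n^{-\rho_*}$. ∎

## References

[1] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35 (2007).

[2] R. C. Bradley. Approximation theorems for strongly mixing random variables. *Michigan Math. J.* 30 (1983).

[3] J. Dedecker, P. Doukhan, G. Lang, J. R. León, S. Louhichi and C. Prieur. *Weak Dependence: With Examples and Applications*. Springer, 2007.

[4] P. Doukhan and S. Louhichi. A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* 84 (1999).

[5] W. Kengne and M. Wade. Sparse-penalized deep neural networks estimator under weak dependence. arXiv:2303.01406.

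[6] W. Kengne and M. Wade. Penalized deep neural networks estimator with general loss functions under weak dependence. arXiv:2305.06230.

[7] W. Kengne and M. Wade. A general framework for deep learning. arXiv:2512.23425.

[8] Y. Kim, I. Ohn and D. Kim. Fast convergence rates of deep neural networks for classification. *Neural Networks* 138 (2021).

[9] M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49 (2021).

[10] D. Kurisu, R. Fukami and Y. Koike. Adaptive deep learning for nonlinear time series models. arXiv:2207.02546.

[11] J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53 (2021).

[12] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

[13] I. Ohn and Y. Kim. Nonconvex sparse regularization for deep neural networks and its optimality. *Neural Computation* 34 (2022).

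[14] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48 (2020).

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94 (2017).

[18] C. Yun, S. Sra and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.

[19] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.* 32 (2004).

[20] T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *J. Mach. Learn. Res.* 11 (2010).

[21] Z. Zhang, L. Shi and D.-X. Zhou. Optimal convergence rates of deep neural network classifiers. arXiv:2506.14899.
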